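# A Short Proof of Linear Convergence for Hybrid Primal-dual Optimization in Multi-agent Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** The HIPPO method of Li, Voulgaris, and Freris lets each agent in a network choose between gradient and Newton updates. Their main theorem asserts a linear rate in expectation under random activation. We give a short proof in which one completed square makes the primal and dual errors contract separately. It requires no estimate of the linearization error, no Lipschitz Hessian, and no special initialization. As printed, the theorem is false: it needs a lower bound on the proximal parameter and, on graphs with cycles, the error must be measured from the nearest primal-dual solution. With these corrections, which we justify by counterexamples, we obtain the stated inequality with its original norm and rate.

## I. INTRODUCTION

When the machines in a network differ in speed and memory, it is useful to let each decide how much work goes into an update. A convergence guarantee must then cover every combination of these decisions, as well as random participation. We study such a guarantee for

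$$\min_{w\in\mathbb R^d}\ \sum_{i=1}^m f_i(w)+g(w),\tag{1}$$

where agent $i$ holds a smooth, strongly convex cost $f_i$, and $g$ is a convex regularizer.

Linear rates for the decentralized Alternating Direction Method of Multipliers (ADMM) are known with exact local minimization [1], gradient steps [2], and Newton steps [3]. Mixtures of gradient and Newton steps are studied in [4] and in HIPPO [5]; see also the related methods [6], [7].

The proof of the main theorem of [5] follows the pattern of [1]–[3]. It treats an update as a perturbed exact step, bounds the perturbation, and derives a descent inequality in the increments of five variables. It then bounds the dual error by five residuals and matches coefficients using an auxiliary parameter.

The closest precedent for our argument is the work of Alghunaim, Yuan, and Sayed [8], [9]. They cancel the primal-dual cross term in synchronous gradient methods with scalar step sizes, and then contract the two errors separately. We use the same principle. The additional ingredient here is a weight matrix in which the separation survives Newton blocks that change arbitrarily between rounds, for any penalty parameter. Weighting by inverse activation probabilities is standard [10], [11] and is also used in [5]. Distance to the solution set is used for randomized primal-dual methods in [12].

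**Contributions:**

- We prove the corrected form of [5, Theorem 1] from one lemma. That lemma uses monotonicity of $\partial g$ once, completes one square, and ends with a matrix comparison and a two-term Cauchy–Schwarz inequality. No convergence result is imported.
- The lemma holds at every state. This matters because random activation destroys the invariants on which the proof in [5] relies.
- We show that the corrections cannot be omitted. For arbitrary hybrid updates, our threshold on the proximal parameter is asymptotically within a factor of two of what the printed rate requires.

**Notation:** We write $[A;B]$ and $[A,B]$ for vertical and horizontal concatenation, and $\mathbf 1$ for the all-ones vector. Unmarked norms are Euclidean or spectral. For $P\succ0$, set $\|v\|_P^2=v^\top Pv$.

## II. PRELIMINARIES

### A. Proximal operator

For a proper closed convex $g$ and $\mu>0$, the point $\mathbf{prox}_{g/\mu}(w)$ minimizes $g+\frac\mu2\|\cdot-w\|^2$. We need only the monotonicity of $\partial g$ and the optimality condition

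$$\theta=\mathbf{prox}_{g/\mu}(w)\iff \mu(w-\theta)\in\partial g(\theta).\tag{2}$$

### B. Problem formulation

The network is a connected simple graph with $m\ge2$ agents and $n$ arbitrarily oriented edges. For $x=[x_1;\dots;x_m]$, let $A_sx$ and $A_dx$ list the values at the sources and destinations of the edges. Let $S^\top x=x_l$ for one fixed agent $l$. With $F(x)=\sum_i f_i(x_i)$, problem (1) becomes

$$\min\ F(x)+g(\theta)\quad\text{subject to}\quad A_sx=z=A_dx,\quad S^\top x=\theta.\tag{3}$$

Define

$$E_s=A_s-A_d,\quad E_u=A_s+A_d,\quad L_s=E_s^\top E_s,\quad L_u=E_u^\top E_u,\quad K=[E_s;S^\top].$$

The degree matrix $D$ satisfies $2D=L_s+L_u$. Let $\sigma_u$ be the largest eigenvalue of $L_u$, and $\sigma$ the smallest positive eigenvalue of $KK^\top$. These are $\sigma^{L_u}_{\max}$ and $\sigma^+_{\min}$ in [5].

The edges at a vertex of degree $k$ give a principal submatrix $I_k+\mathbf 1\mathbf 1^\top$ of $E_uE_u^\top$, so $\sigma_u\ge k+1$. Hence

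$$\sigma_u\ge2,\qquad 2D+SS^\top\preceq2\sigma_uI.\tag{4}$$

### C. Primal-dual solutions

Attach multipliers $[\alpha;-\alpha]$ to the edge constraints in (3) and $\lambda$ to the last constraint. Put $y=[\alpha;\lambda]$ and $v=[x;z;\alpha;\theta;\lambda]$. The solution set $\mathcal V^\star$ is defined by

$$E_sx=0,\quad 2z=E_ux,\quad \theta=S^\top x,\quad \lambda\in\partial g(\theta),\quad \nabla F(x)+K^\top y=0.\tag{5}$$

Summing the blocks of the last equation shows that all blocks of $x,z,\theta$ equal the unique minimizer $w^\star$ of (1), and that $\lambda=-\sum_i\nabla f_i(w^\star)$. A matching $\alpha$ exists because the range of $E_s^\top$ consists of the vectors with zero block sum.

Thus $x^\star,z^\star,\theta^\star$ are unique, while $y^\star$ ranges over a translate of $\ker K^\top=\ker E_s^\top\times\{0\}$. We write $\operatorname{dist}_P(v)$ for the distance from $v$ to $\mathcal V^\star$ in the norm $\|\cdot\|_P$.

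## III. ALGORITHMIC DESCRIPTION

### A. Hybrid updating

The parameters are those of [5, Theorem 1]: penalties $\mu_\theta=\mu>0$ and $\mu_z=2\mu$, and proximal matrix $\Delta=\epsilon I\succ0$. Agent $i$ selects $J_{ii}=0$ for a gradient update or $J_{ii}=\nabla^2f_i(x_i)$ for a Newton update. With $J$ the resulting block diagonal matrix, set

$$H=J+\epsilon I+\mu(2D+SS^\top).\tag{6}$$

The approximate ADMM step $Tv=v^+$ is

$$\begin{aligned}
x^+&=x-H^{-1}\big[\nabla F(x)+K^\top y+2\mu(Dx-E_u^\top z)+\mu S(S^\top x-\theta)\big],\\
z^+&=\tfrac12E_ux^+,\\
\alpha^+&=\alpha+\mu E_sx^+,\\
\theta^+&=\mathbf{prox}_{g/\mu}(S^\top x^++\lambda/\mu),\\
\lambda^+&=\lambda+\mu(S^\top x^+-\theta^+).
\end{aligned}\tag{7}$$

These are updates (8)–(10) and (6d)–(6e) of [5]. When $z=\frac12E_ux$, the term $2\mu(Dx-E_u^\top z)$ equals $\mu L_sx$, which gives the reduced form in [5]. Random activation breaks this relation, and Example 4 shows that the theorem then requires the unreduced form (7).

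### B. Operator description of the algorithm

Agent $i$ owns $x_i$, agent $l$ also owns $(\theta,\lambda)$, and edge $k$ owns $(z_k,\alpha_k)$. Let $\Omega^{t+1}$ be the diagonal $0$–$1$ matrix selecting the variables whose owners are active in round $t$. The recursion considered in [5, Theorem 1] is

$$v^{t+1}=v^t+\Omega^{t+1}(Tv^t-v^t),\tag{8}$$

where $T$ uses the choices $J=J^t$ of that round.

## IV. ANALYSIS

We keep the assumptions of [5], except that the Hessians need not be Lipschitz.

**Assumption 1.** Each $f_i$ is of class $C^2$, with $m_fI\preceq\nabla^2f_i\preceq M_fI$ and $m_f>0$.

**Assumption 2.** The regularizer $g$ is a proper closed convex function.

**Assumption 3.** Let $\mathbb E^t$ denote expectation given the history before $\Omega^{t+1}$ is drawn. This history determines $J^t$, and $\mathbb E^t[\Omega^{t+1}]=\Omega\succ0$ for a fixed matrix $\Omega$. Its least diagonal entry is denoted $p^{\min}$.

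The scaling matrix of [5] is $\mathcal H=\mathbf{diag}[\epsilon,4\mu,1/\mu,\mu,1/\mu]$. We also define

$$b=\max\Big\{\frac{m_f+M_f}{2},\ \epsilon,\ \mu\sigma_u\Big\},\qquad G=\int_0^1\nabla^2F\big(x^\star+s(x-x^\star)\big)\,ds.\tag{9}$$

The matrix $G$ is block diagonal, satisfies $m_fI\preceq G\preceq M_fI$, and gives $\nabla F(x)-\nabla F(x^\star)=G(x-x^\star)$. The following lemma reduces convergence to a condition that can be checked agent by agent.

**Lemma 1.** Let Assumptions 1–2 hold and let $v$ be any state. Suppose that $0<\eta\le\mu\sigma/(5b)$ and

$$\eta\Big[\frac{(\epsilon I+J-G)^2}{\epsilon}+\mu(\sigma_u+1)I\Big]\preceq\Gamma:=2G-\frac{J^2}{b}-\frac{(J-G)^2}{\epsilon}.\tag{10}$$

Then, for every $v^\star\in\mathcal V^\star$,

$$\|Tv-v^\star\|_{\mathcal H}^2\le\|v-v^\star\|_{\mathcal H}^2-\frac{\eta}{1+\eta}\operatorname{dist}_{\mathcal H}^2(v).\tag{11}$$

*Proof:* See Appendix.

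With $\bar m=2m_fM_f/(m_f+M_f)$, the rate printed in [5] is

$$\eta_0=\min\Big\{\frac{\bar m}{\epsilon+\mu(\sigma_u+2)},\ \frac12,\ \frac25\frac{\mu\sigma}{m_f+M_f},\ \frac{\mu\sigma}{5\epsilon},\ \frac{\sigma}{5\max\{1,\sigma_u\}}\Big\}.\tag{12}$$

The minimum of its last three entries is exactly $\mu\sigma/(5b)$.

**Theorem 1.** Let Assumptions 1–3 hold and run (8) from any $v^0$. At time $t$, let $v^\star$ be the point of $\mathcal V^\star$ nearest to $v^t$ in the norm $\|\cdot\|_{\mathcal H\Omega^{-1}}$. Then

$$\mathbb E^t\Big[\|v^{t+1}-v^\star\|^2_{\mathcal H\Omega^{-1}}\Big]\le\Big(1-\frac{p^{\min}\eta}{1+\eta}\Big)\|v^t-v^\star\|^2_{\mathcal H\Omega^{-1}}\tag{13}$$

holds in each of the following cases.

(a) The updates are chosen arbitrarily, $\epsilon\ge\epsilon_0:=M_f^2(M_f+3m_f)/m_f^2$, and $\eta=\eta_0$.

(b) Newton updates, if any, are taken only on quadratic costs; $\epsilon\ge(m_f+M_f)/2$ if gradient updates occur; and $\eta=\eta_0$.

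(c) The updates are chosen arbitrarily, $\epsilon>M_f^2/m_f$, and

$$\eta=\eta_1:=\min\Big\{\frac{2(m_f-M_f^2/\epsilon)}{\epsilon+2M_f+\mu(\sigma_u+1)},\ \frac{\mu\sigma}{5b}\Big\}.\tag{14}$$

*Proof:* See Appendix.

On a tree, $\mathcal V^\star$ is a single point. The nearest solution is also independent of $t$ when all edges are activated together, since the edge weights are then equal and the increments of $\alpha$ are orthogonal to $\ker E_s^\top$. In these settings (13) has a fixed reference point, as in [5].

**Corollary 1.** In each case of Theorem 1,

$$\epsilon\,\mathbb E\|x^t-x^\star\|^2\le\mathbb E\operatorname{dist}^2_{\mathcal H\Omega^{-1}}(v^t)\le\Big(1-\frac{p^{\min}\eta}{1+\eta}\Big)^t\operatorname{dist}^2_{\mathcal H\Omega^{-1}}(v^0).$$

*Proof:* See Appendix.

**Remark 1.** A lower bound on $\epsilon$ is implicit in the proof in [5]. With the uniform error constant $2M_f$ used there, the final comparison of coefficients needs an auxiliary parameter $\zeta$ with $1/\bar m<\zeta<\epsilon/(4M_f^2)$. It then gives a rate no larger than (12) with $\bar m$ replaced by $\bar m-4M_f^2/\epsilon$. Case (c) covers this entire range with at least that rate, because $\bar m\le\min\{2m_f,M_f\}$ implies

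$$(\bar m-4M_f^2/\epsilon)(1+2M_f/\epsilon)\le2(m_f-M_f^2/\epsilon).$$

**Remark 2.** Theorem 1 covers i.i.d. sampling of agents with positive probabilities, where each sampled agent activates its incident edges in (8). The node-only recursion (16) of [5], treated in a corollary there, is different. It changes $\phi_i$ only for active $i$, and so need not preserve the identity $\sum_i\phi_i=0$ satisfied by $\phi=E_s^\top\alpha$. We make no claim about that recursion.

## V. EXAMPLES

These examples justify the differences from the printed statement and play no role in the proof. Throughout, $d=l=1$ and $g=0$. All costs have Lipschitz Hessians, and all initial states satisfy the requirement $z^0=\frac12E_ux^0$ of [5].

**Example 1 (a lower bound on $\epsilon$ is needed).** Take two agents with $f_i(w)=6(w-1)^2$, $\mu=\epsilon=1$, and $v^0=0$. One synchronous gradient step gives $x^1=(3,4)$. The squared $\mathcal H$-error rises from $7$ to at least $13$.

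**Example 2 (the order of $\epsilon_0$ is needed).** Take two agents with synchronous Newton updates, $m_f=1$, $M_f=M$, $\mu=30$, and $\epsilon\ge M$. Here $\sigma_u=2$ and $\sigma=(3-\sqrt5)/2>1/3$, so $\eta_0=\bar m/(\epsilon+120)$. For $0<\delta<1$, give both agents a cost $f$ with

$$f'(0)=0,\qquad f''(w)=1+(M-1)\max\{0,1-|w-1|/\delta\}.$$

Then $v^\star=0$. Start from $x=\mathbf 1$ and $z=\theta=1$, so that $J=MI$ and $G=\gamma I$, where $\gamma=f'(1)\to1$ as $\delta\to0$.

Put $e=\epsilon+75$ and $s=e/(e+M-\gamma)$. Since $K$ is invertible, we can choose $y$ so that $x^+=s\mathbf 1$. As $\lambda^+=0$, relation (16) in the Appendix is an equality, and it gives

$$\|v\|_{\mathcal H}^2-\|Tv\|_{\mathcal H}^2=2\big[e(1-s)^2-2(M-\gamma)s+2Ms^2\big]=2s^2\Big[2\gamma-\frac{(M-\gamma)^2}{e}\Big].$$

Also $\|Tv\|_{\mathcal H}^2\ge2s^2(\epsilon+60)$. If (13) holds with $\eta_0$ for every $\delta$, then

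$$2-\frac{(M-1)^2}{\epsilon+75}\ \ge\ \frac{2M}{M+1}\cdot\frac{\epsilon+60}{\epsilon+120}\ \ge\ 2-\frac2{M+1}-\frac{120}{\epsilon+120}.$$

Hence $\epsilon+120\ge\frac12(M+1)\big((M-1)^2-120\big)$. The printed rate therefore requires $\epsilon\ge(\frac12-o(1))M^3$ as $M\to\infty$, whereas $\epsilon_0=M^3+3M^2$. We do not determine the best leading constant.

**Example 3 (the reference solution cannot be fixed).** Take a cyclically oriented triangle with $f_i(w)=\frac12(w-1)^2$, gradient updates, and $v^0=0$. Activate each agent and edge independently with probability $\frac12$.

Since $\mathbf 1^\top E_s=0$, the sequence $\mathbf 1^\top\alpha^t$ is a martingale. In the first round $x^+=H^{-1}\mathbf 1$ is not constant, so $\mathbf 1^\top\alpha^1$ has variance $\nu>0$. The variance of a martingale cannot decrease. Thus $\mathbb E\|\alpha^t-\alpha^\star\|^2\ge\nu/3$ for every deterministic $\alpha^\star$ and all $t\ge1$. No fixed $v^\star$ satisfies (13) for all $t$, whatever $\epsilon,\mu,\eta>0$ are.

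**Example 4 ($z$ cannot be eliminated).** Suppose that $2\mu(Dx-E_u^\top z)$ in (7) is replaced by $\mu L_sx$ at all states. Fix any $\epsilon>0$ and take two gradient agents with $f_i(w)=w^2/2$ and $\mu\ge1$. Use the activation of Example 3, starting from $x=(1,-1)$, $\theta=1$, and $z=\alpha=\lambda=0$.

With positive probability, only agent 2 is active for any prescribed number of rounds. This brings $x_2$ arbitrarily close to $\mu/(1+\mu)$. At the limiting state, as $\mu\to\infty$, we have $\|v\|_{\mathcal H}^2=\mu+O(1)$ and $z^+\to1$, so $\|Tv\|_{\mathcal H}^2\ge(4-o(1))\mu$. Since $v^\star=0$, identity (18) in the Appendix shows that (13) fails for large $\mu$.

## APPENDIX

*Proof of Lemma 1:* A tilde denotes the deviation from $v^\star$. Set $a=x^+-x^\star$ and

$$u=[\sqrt\epsilon\,\tilde x;\ 2\sqrt\mu\,\tilde z;\ \sqrt\mu\,\tilde\theta],\qquad N=\Big[\frac{\epsilon I+J-G}{\sqrt\epsilon},\ \sqrt\mu\,E_u^\top,\ \sqrt\mu\,S\Big].$$

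Then $\|v-v^\star\|_{\mathcal H}^2=\|u\|^2+\|\tilde y\|^2/\mu$. The bracket in (7) vanishes at $v^\star$, so the $x$-update reads

$$Ha=Nu-K^\top\tilde y.\tag{15}$$

*Part (i): completing the square.* By (2), $\lambda^+\in\partial g(\theta^+)$, so monotonicity gives $(\tilde\theta^+)^\top\tilde\lambda^+\ge0$. Moreover, $\tilde\lambda^++\mu\tilde\theta^+=\tilde\lambda+\mu S^\top a$. Therefore

$$\mu\|\tilde\theta^+\|^2+\tfrac1\mu\|\tilde\lambda^+\|^2\le\tfrac1\mu\|\tilde\lambda+\mu S^\top a\|^2.$$

Add the $x$, $z$, and $\alpha$ terms, and use $L_u+K^\top K=2D+SS^\top$ followed by (15):

$$\begin{aligned}
\|Tv-v^\star\|_{\mathcal H}^2&\le\epsilon\|a\|^2+\mu\|E_ua\|^2+\tfrac1\mu\|\tilde y+\mu Ka\|^2\\
&=a^\top(H-J)a+2a^\top K^\top\tilde y+\tfrac1\mu\|\tilde y\|^2\\
&=2a^\top Nu-a^\top(H+J)a+\tfrac1\mu\|\tilde y\|^2.
\end{aligned}\tag{16}$$

We complete the square with the weight

$$W=H+J-J^2/b=\epsilon I+(2J-J^2/b)+\mu(2D+SS^\top).$$

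Since $0\preceq J\preceq2bI$, we have $0\preceq2J-J^2/b\preceq bI$. Together with (4) and (9), this gives $0\prec W\preceq4bI$. Now (16) becomes

$$\|Tv-v^\star\|_{\mathcal H}^2\le\|Nu\|_{W^{-1}}^2+\tfrac1\mu\|\tilde y\|^2-r,\qquad r:=\|Nu-Wa\|_{W^{-1}}^2+\tfrac1b\|Ja\|^2.\tag{17}$$

*Part (ii): the primal error.* The matrix $NN^\top=(\epsilon I+J-G)^2/\epsilon+\mu(L_u+SS^\top)$ is bounded above by the bracket in (10). Expanding the square and applying (10),

$$W-NN^\top=\Gamma+\mu L_s\succeq\eta NN^\top.$$

Thus $\|W^{-1/2}N\|^2\le1/(1+\eta)$, and so $\|Nu\|_{W^{-1}}^2\le\|u\|^2/(1+\eta)$.

*Part (iii): the dual error.* By (15),

$$K^\top\tilde y=(Nu-Wa)+(I-J/b)Ja,$$

where $\|I-J/b\|\le1$. Let $\bar y$ be the orthogonal projection of $\tilde y$ onto the range of $K$. Using $W\preceq4bI$ and Cauchy–Schwarz,

$$\sigma\|\bar y\|^2\le\|K^\top\tilde y\|^2\le\big(2\sqrt b\,\|Nu-Wa\|_{W^{-1}}+\|Ja\|\big)^2\le5br.$$

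Hence $r\ge\eta\|\bar y\|^2/\mu$. Substituting both estimates into (17) yields

$$\|Tv-v^\star\|_{\mathcal H}^2\le\|v-v^\star\|_{\mathcal H}^2-\frac\eta{1+\eta}\Big(\|u\|^2+\tfrac1\mu\|\bar y\|^2\Big).$$

By the description of $\mathcal V^\star$ in Section II-C, the last parenthesis equals $\operatorname{dist}_{\mathcal H}^2(v)$. ∎

*Proof of Theorem 1:* *Part (i): the constants.* We check the hypotheses of Lemma 1 at an arbitrary state. Both $\eta_0$ and $\eta_1$ are at most $\mu\sigma/(5b)$, so only (10) remains.

In case (c), the bounds $\|J\|\le M_f$, $\|J-G\|\le M_f$, and $b\ge\epsilon$ give $\Gamma\succeq2(m_f-M_f^2/\epsilon)I\succ0$. Consequently

$$(\epsilon I+J-G)^2/\epsilon=\epsilon I+2J-J^2/b-\Gamma\preceq(\epsilon+2M_f)I,$$

and (10) holds with $\eta_1$.

In case (a), the condition $\epsilon\ge\epsilon_0$ is a rearrangement of

$$2(m_f-M_f^2/\epsilon)\ge\bar m(1+2M_f/\epsilon).$$

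It implies that $\epsilon>M_f^2/m_f$ and that the first entry of (14) is at least the first entry of (12). Thus $\eta_0\le\eta_1$, and (10) follows from case (c).

In case (b), each agent has either $J_{ii}=G_{ii}$, or $J_{ii}=0$ and $\epsilon\ge(m_f+M_f)/2$. Either way, $(\epsilon I+J_{ii}-G_{ii})^2/\epsilon\preceq\epsilon I$ and

$$\Gamma_{ii}\succeq2G_{ii}-\frac{2G_{ii}^2}{m_f+M_f}\succeq\bar mI,$$

where the last step is $(G_{ii}-m_fI)(M_fI-G_{ii})\succeq0$. So (10) holds with $\eta_0$.

*Part (ii): random activation.* The history determines $v^\star$ and $Tv^t$. Coordinate $j$ of $v^{t+1}$ equals $(Tv^t)_j$ with conditional probability $\Omega_{jj}$, and equals $v_j^t$ otherwise. Since $\mathcal H$ is diagonal,

$$\mathbb E^t\|v^{t+1}-v^\star\|^2_{\mathcal H\Omega^{-1}}=\|v^t-v^\star\|^2_{\mathcal H\Omega^{-1}}+\|Tv^t-v^\star\|^2_{\mathcal H}-\|v^t-v^\star\|^2_{\mathcal H}.\tag{18}$$

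Apply Lemma 1 to the last two terms. Because $\mathcal H\succeq p^{\min}\mathcal H\Omega^{-1}$ and $v^\star$ is the nearest solution,

$$\operatorname{dist}_{\mathcal H}^2(v^t)\ge p^{\min}\|v^t-v^\star\|^2_{\mathcal H\Omega^{-1}}.$$

This proves (13). ∎

*Proof of Corollary 1:* The first inequality holds because $\Omega\preceq I$ and $x^\star$ is unique. For the second, bound the left side of (13) below by $\mathbb E^t\operatorname{dist}^2_{\mathcal H\Omega^{-1}}(v^{t+1})$, take expectations, and iterate. ∎
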